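# The Optimal Competitive Ratio of Decentralized Online Convex Optimization in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well networked agents can minimize node, temporal and spatial costs online when each agent sees $k$ steps of its own costs and has $r$ rounds of neighbor communication per step. We first consider a policy that safeguards each action against every expert at once, but uses neither predictions nor messages. We then propose Decentralized Gradual Commitment (DGC), which commits to each action in installments. We prove that the optimal competitive ratio is $1+\Theta(\varepsilon_T+\varepsilon_S)$ for explicit functions $\varepsilon_T$ of $k$ and $\varepsilon_S$ of $r$, with absolute constants. The upper bound holds on every graph, and the lower bound holds for every even degree bound. When either resource is plentiful, we obtain the optimal ratio exactly. Finally, for quadratic switching costs, we show that a number of rounds independent of the network size and the horizon attains exactly the optimal centralized ratio.

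## 1 Introduction

This paper studies the value of predictions and communication in networked online convex optimization. Agents on a graph choose actions over time. They pay node costs for their own actions, temporal costs that couple consecutive actions, and spatial costs that couple neighbors. The model covers multi-product pricing, battery management and geographic server provisioning [1, 2].

Lin et al. [2] introduced the problem and proposed Localized Predictive Control (LPC). With prediction horizon $k$ and communication radius $r$ both large, their general bound on its competitive ratio is $1+O(\rho_T^{k/2})+O(\rho_S^{r/2})$, where $\rho_T,\rho_S<1$ are defined in Section 2. The hidden factors grow with the size of $r$-hop neighborhoods, so on expanders the bound requires weak coupling. It matches their lower bound only if LPC receives four times the horizon and a still larger multiple of the radius. The optimal decay rates were left undetermined.

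Bhuyan, Mukherjee and Wierman [3] asked whether a decentralized algorithm can match the best centralized one when switching costs are quadratic. Their algorithm ACORD approaches the centralized ratio as the horizon $T$ grows. On a $\Delta$-regular graph with agent set $\mathcal V$, it uses $\Theta(\Delta\log(|\mathcal V|\Delta T))$ rounds per step.

Our starting point is the learning-augmented algorithm LADO of Li, Yang, Wierman and Ren [1]. LADO stays within a factor $1+\lambda$ of one given expert. It splits each shared cost between its endpoints, and each agent holds a *reservation cost* against what it has not yet seen. Local inequalities then add up to a global guarantee. LADO takes a competitive expert as input. We use its idea to construct an optimal one.

**Contributions.** If LADO's local inequalities are convex in the expert's actions, then an agent can satisfy them for all experts simultaneously, including the unknown offline optimum. DGC preserves this convexity by committing to each action gradually. This reduces algorithm design to a scalar scheduling problem (Theorem 1) and gives the following results.

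- The optimal ratio is $1+\Theta(\rho_T^{2k}+\rho_S^{2r})$. For even degree bounds, our upper and lower bounds on the excess over $1$ differ by a factor of at most $17$ for all parameters (Theorem 2). Neighborhood growth plays no role.
- When $r$ is large relative to $k$, or $k$ is large relative to $r$, we determine the optimal ratio exactly (Theorem 3).
- The same decay rates are optimal in the message-free observation model of [2] (Theorem 4).
- In the setting of [3], $O(\sqrt\Delta)$ rounds per step give exactly the optimal centralized ratio, and this order is necessary (Theorem 5).

## 2 Problem Formulation

The agents form a graph $(\mathcal V,\mathcal E)$ of maximum degree at most $\Delta$. Agent $v$ starts at $x_0^v$ and chooses $x_t^v\in\mathbb R^n$ at steps $t=1,\dots,T$. The total cost is
$$
\mathrm{cost}(x)=\sum_{t=1}^T\Big[\sum_{v}f_t^v(x_t^v)+\sum_v c_t^v(x_t^v,x_{t-1}^v)+\sum_{uv\in\mathcal E}s_t^{uv}(x_t^u,x_t^v)\Big].
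$$

**Assumption 1.** Each $f_t^v:\mathbb R^n\to[0,\infty]$ is proper, closed and $\mu$-strongly convex. Each $c_t^v$ is nonnegative, convex and $\ell_T$-smooth. Each $s_t^{uv}$ is nonnegative, convex and $\ell_S$-smooth.

Node costs may thus be nonsmooth and may encode constraints. The constants $\mu,\ell_T,\ell_S$ are positive and known, and we put $L=\Delta\ell_S$. As in [2], for $t>T$ we set $f_t^v=\frac\mu2\|\cdot\|^2$ and $c_t^v=s_t^{uv}=0$.

### 2.1 Local Information Availability

Fix $k\ge1$ and $r\ge0$. In a *$(k,r)$-policy*, agent $v$ knows the graph and $x_0^v$. At step $t$ it also knows its node, temporal and incident spatial costs up to time $t+k-1$. The agents perform $r$ synchronous rounds of message exchange with their neighbors and then act.

In the *observation model* of [2] there are no messages. An agent instead observes the next $k$ steps of costs, and the previous actions, within $r$ hops. Every such policy can be simulated by a $(k,r)$-policy.

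### 2.2 Performance Metrics

A policy is $C$-competitive if its expected cost is at most $C\cdot\mathrm{OPT}$ on every instance, where $\mathrm{OPT}=\min_x\mathrm{cost}(x)$. Let $\mathrm{CR}(k,r)$ be the infimum of such $C$ over $(k,r)$-policies. Let $\mathrm{CR}_{\rm obs}(k,r)\ge\mathrm{CR}(k,r)$ be the corresponding infimum in the observation model.

Define positive numbers $\theta_T,\theta_1,\theta_S$ by
$$
\sinh^2\theta_T=\frac{\mu}{2\ell_T},\qquad \sinh^2\theta_1=\frac{\mu}{\ell_T},\qquad \sinh^2\theta_S=\frac\mu L,
$$
and put
$$
\Lambda_T=\theta_1+(2k-2)\theta_T,\quad \Lambda_S=(2r+1)\theta_S,\quad \varepsilon_T=\frac1{\sinh^2\Lambda_T},\quad \varepsilon_S=\frac1{\sinh^2\Lambda_S}.
$$
For fixed $\mu,\ell_T,L$ we have $\varepsilon_T=\Theta(\rho_T^{2k})$ and $\varepsilon_S=\Theta(\rho_S^{2r})$, where
$$
\rho_T=e^{-2\theta_T}=\frac{\sqrt{1+2\ell_T/\mu}-1}{\sqrt{1+2\ell_T/\mu}+1},\qquad \rho_S=e^{-2\theta_S}=\frac{\sqrt{1+L/\mu}-1}{\sqrt{1+L/\mu}+1}.
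$$

## 3 Reserving Cost Against Every Expert

We begin with $k=1$ and $r=0$. The reservation costs of [1] rest on the following lemma from that paper. If $g\ge0$ is convex and $\ell$-smooth, then for all $\lambda>0$,
$$
g(x)\le(1+\lambda)g(y)+\Big(1+\frac1\lambda\Big)\frac\ell2\|x-y\|^2. \tag{1}
$$

**Proposition 1.** Let $\lambda=(\ell_T+L)/\mu$. The policy $x_t^v=\arg\min_x\{(1+\lambda)f_t^v(x)+c_t^v(x,x_{t-1}^v)\}$ is $(1+\lambda)$-competitive.

*Proof.* Let $y$ be any trajectory with $y_0=x_0$, and put $d_t^v=\frac12(1+\frac1\lambda)\|x_t^v-y_t^v\|^2$. Strong convexity, $f_t^v\ge0$ and (1) give
$$
f_t^v(x_t^v)+c_t^v(x_t^v,x_{t-1}^v)+(\ell_T+L)d_t^v\le(1+\lambda)\big[f_t^v(y_t^v)+c_t^v(y_t^v,y_{t-1}^v)\big]+\ell_Td_{t-1}^v .
$$
By (1) again, $s_t^{uv}(x_t^u,x_t^v)\le(1+\lambda)s_t^{uv}(y_t^u,y_t^v)+\ell_S(d_t^u+d_t^v)$. Sum over agents, edges and steps. ∎

The agent never sees $y$, because the curvature of its node cost pays for the reservation. This policy pays the whole reservation at once, which forces $\lambda$ to be large. We next spread the payment over rounds and over the prediction window.

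## 4 DGC: Committing to Actions Gradually

### 4.1 Blends and Surpluses

A convex $\ell$-smooth function $g$ can be written as $g(z)=\min_w\{F(w)+\frac\ell2\|z-w\|^2\}$ with $F$ proper, closed and convex [6, Theorem 18.15]. Taking $w=z$ shows that $F\ge g$. We apply this to every temporal and spatial cost, treating $c_1^v$ as a function of $x_1^v$ alone.

Every cost now has its own variable, and we call it a *site*. A node site $i$ has $F_i=f_\tau^v$. A temporal or spatial site $e$ has the function $F_e\ge0$ just described, and $\ell_e\in\{\ell_T,\ell_S\}$. Its variable $y_e$ has one block $y_{e,i}$ for each node site $i$ that it involves, and we call $(i,e)$ a *link*. Minimizing
$$
G(y)=\sum_{\text{sites }\alpha}F_\alpha(y_\alpha)+\sum_{\text{links }(i,e)}\frac{\ell_e}2\|y_i-y_{e,i}\|^2
$$
over the variables $y_e$ gives the original cost.

Each site holds an *uncommitted fraction* $a_\alpha\in[0,1]$ and a *proposal* $\xi_\alpha\in\operatorname{dom}F_\alpha$. Its *blend* with an expert $y$ is
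$$X_\alpha=a_\alpha y_\alpha+(1-a_\alpha)\xi_\alpha .$$
At $a_\alpha=1$ the site follows the expert and the proposal is irrelevant. At $a_\alpha=0$ the blend does not depend on the expert, so it can be played.

Fix a target ratio $C>1$. Write $F_\alpha=F_\alpha^\circ+\frac{\mu_\alpha}2\|\cdot\|^2$, where $\mu_\alpha=\mu$ at node sites and $\mu_\alpha=0$ elsewhere. Each $F^\circ_\alpha$ is convex. Define the *surpluses*
$$
P_\alpha=CF_\alpha(y_\alpha)-\Big[a_\alpha F^\circ_\alpha(y_\alpha)+(1-a_\alpha)F^\circ_\alpha(\xi_\alpha)+\frac{\mu_\alpha}2\|X_\alpha\|^2\Big],
$$
$$
Q_{i,e}=\frac{\ell_e}2\Big[C\|y_i-y_{e,i}\|^2-\|X_i-X_{e,i}\|^2\Big],
$$
with $P_\alpha=+\infty$ for $y_\alpha\notin\operatorname{dom}F_\alpha$. We use three immediate facts.

- The bracket in $P_\alpha$ is at least $F_\alpha(X_\alpha)$, so the total surplus is at most $CG(y)-G(X)$.
- $P_\alpha$ is $\mu_\alpha(C-a_\alpha^2)$-strongly convex in $y_\alpha$.
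- A surplus is nonnegative if all fractions in it equal $1$.

### 4.2 Robust Sets, Cost Splitting and Reservation Costs

The following three lemmas are proved in Appendix A. The first says that the robust sets belonging to the different experts have a common point.

**Lemma 1 (Commitment).** Let $B$ be a finite set of sites and let $\Psi=\sum_{\alpha\in B}P_\alpha+\Gamma$. Here $\Gamma$ is a quadratic function of finitely many expert variables $y$ and of the blends $(X_\alpha)_{\alpha\in B}$, and $\Gamma-\sum_{\alpha\in B}\frac{\mu_\alpha}2\|X_\alpha\|^2$ is strictly concave in these blends. Suppose that $\Psi(y;a,\xi)\ge0$ for all $y$. Let $0\le a'\le a$ on $B$, and suppose that $\Psi(\cdot\,;a',\xi')$ is convex for every $\xi'$. Then some $\xi'$ satisfies $\Psi(y;a',\xi')\ge0$ for all $y$, with $\xi'_\alpha=\xi_\alpha$ wherever $a'_\alpha=a_\alpha$.

The second lemma plays the role of LADO's adaptive cost splitting.

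**Lemma 2 (Splitting).** Let $P(y)$ be proper, closed and convex. Let $q_j(y^{(j)},z_j)$, $j=1,\dots,d$, be finite convex functions, where $y^{(j)}$ is a block of $y$ and $z_j$ occurs nowhere else. If $P+\sum_jq_j\ge0$, then there are affine functions $m_j(y^{(j)})$ with $P\ge\sum_jm_j$ and $q_j+m_j\ge0$ for all $j$.

For the third lemma, write $C=\coth^2\Lambda$ and describe each fraction by a *depth* $D\in[0,\Lambda]$:
$$a=\frac{\tanh(\Lambda-D)}{\tanh\Lambda}.$$
Depth $0$ means uncommitted, and depth $\Lambda$ means fully committed.

**Lemma 3 (Reservation).** The function $Q_{i,e}+\frac R2\|y_i\|^2$ is convex in $(y_i,y_{e,i})$ whenever
$$
R\ \ge\ \frac{C\ell_e(a_i-a_e)^2}{C-a_e^2}\ =\ \ell_e\,(C-a_i^2)\sinh^2(D_i-D_e).
$$

For $a_i=0$, $a_e=1$ and $C=1+\lambda$, this is the coefficient $\ell_e(1+1/\lambda)$ of (1). It shrinks quadratically as the two ends of the link approach the same depth.

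### 4.3 Algorithm Design

Step $t$ has stages $h=1,\dots,2r+1$. Agents compute at odd stages and communicate at even stages. Node and spatial sites of time $\tau$ have *position* $z=\tau$, and the site of $c_\tau^v$ has position $z=\tau-\frac12$.

For odd $h$, let $D_t(h,z)$ be the depth of the node or temporal sites at position $z$ after stage $h$. For even $h$, it is the depth of the spatial sites. In particular, $D_t(0,\tau)$ is their depth at the start of step $t$.

**Definition 1.** Depths in $[0,\Lambda]$ form a *schedule of height $\Lambda$* if the following hold.

- **(S1)** The depth of each site starts at $0$ and never decreases.
- **(S2)** $D_t(h,z)=0$ for $z\ge t+k-\frac12$, and $D_t(2r+1,t)=\Lambda$.
- **(S3)** For all $\tau\ge1$, all odd $h$, and all $h'=h\pm1$ with $h'\le 2r$,
$$
\ell_T\sum_\pm\sinh^2\!\big(D_t(h,\tau)-D_t(h,\tau\pm\tfrac12)\big)+L\sinh^2\!\big(D_t(h,\tau)-D_t(h',\tau)\big)\le\mu .
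$$

At step $t$, the sites of times up to $t+k-1$ are *revealed*. Let $\Pi^v$ be the total surplus of agent $v$'s revealed node and temporal sites and of all temporal links at these node sites. The agent knows $\Pi^v$, since the surplus of the link to $c^v_{t+k}$ does not involve that cost function.

Each revealed spatial link carries an affine function $M_{i,e}(y_{e,i})$ and a function $N_{i,e}(y_i)$ equal to $\frac{R_{i,e}}2\|y_i\|^2$ plus an affine term. Both are initially zero. DGC maintains, for all values of the expert variables,
$$
\Pi^v\ge\sum_{(i,e)\text{ at }v}N_{i,e},\qquad N_{i,e}+Q_{i,e}+M_{i,e}\ge0,\qquad P_e\ge\sum_{i}M_{i,e}, \tag{2}
$$
where $e$ ranges over revealed spatial sites.

**Algorithm 1 (DGC, step $t$).** Add the newly revealed sites with fraction $1$. Then run the stages $h=1,\dots,2r+1$.

- *Odd $h$.* Each agent $v$ does the following.
  1. It applies Lemma 1 to $\Pi^v+\sum(Q_{i,e}+M_{i,e})$, moving its revealed node and temporal sites to their scheduled depths.
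  2. For each spatial link of time $\tau$, it sets $R_{i,e}=\ell_S(C-a_i^2)\max_{h'}\sinh^2(D_t(h,\tau)-D_t(h',\tau))$, with $h'$ as in (S3).
  3. It applies Lemma 2 to $P=\Pi^v-\sum\frac{R_{i,e}}2\|y_i\|^2$ and $q_{i,e}=Q_{i,e}+M_{i,e}+\frac{R_{i,e}}2\|y_i\|^2$. It sets $N_{i,e}=\frac{R_{i,e}}2\|y_i\|^2+m_{i,e}$.
- *Even $h$.* For each spatial site $e$ whose depth changes, the two endpoints exchange $\xi_i$ and $N_{i,e}$. Both then perform the same deterministic computation.
  1. They apply Lemma 1 to $P_e+\sum_i(N_{i,e}+Q_{i,e})$, moving $e$ to its scheduled depth.
  2. They apply Lemma 2 to $P=P_e$ and $q_i=N_{i,e}+Q_{i,e}$, and set $M_{i,e}=m_i$.

Finally, each agent plays the proposal of its node site of time $t$.

Cost functions are never transmitted. In all our schedules, at most $k+1$ spatial sites per edge move in a round, so each message consists of $O(kn)$ numbers.

## 5 Performance Bounds for DGC

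### 5.1 Competitiveness

**Theorem 1.** With a schedule of height $\Lambda$, DGC is a $\coth^2\Lambda$-competitive $(k,r)$-policy on every graph of maximum degree at most $\Delta$.

*Proof.* We show by induction that each stage is well defined and preserves (2). Newly added surpluses are nonnegative, so revealing sites preserves (2). By (S2), only revealed sites move.

Each function passed to Lemma 1 is nonnegative by (2), and fractions only decrease by (S1). Strict concavity holds because every node site contributes $-\frac\mu2\|X_i\|^2$ and every block of any other site contributes $-\frac{\ell_e}2\|X_i-X_{e,i}\|^2$. It remains to check that the functions $P$ and $q$, whose sum is the function passed to Lemma 1, are convex at the new depths.

At an odd stage, each $q_{i,e}$ is convex by Lemma 3. Node site $i$ has curvature $\mu(C-a_i^2)$. By (S3), this covers the coefficients $R_{i,e}$ of its at most $\Delta$ spatial links, together with the coefficients that Lemma 3 requires for its two temporal links. Hence $P$ is convex. At an even stage, $P_e$ is convex. So is $N_{i,e}+Q_{i,e}$, because the preceding stage chose $R_{i,e}$ to cover the new depth of $e$. In both cases Lemma 2 restores (2).

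After step $T$, add the inequalities (2) and the nonnegative surpluses of the remaining sites and links up to time $T+k$. This gives $G(X)\le CG(y)$ for every $y$. At node sites of times up to $T$, the blend $X$ is the action played, because fully committed proposals never change. Thus $G(X)$ is at least the cost of DGC. Choosing $y$ to minimize $G$ completes the proof. ∎

### 5.2 The Optimal Ratio

**Theorem 2.** For all $k\ge1$ and $r\ge0$,
$$1+\varepsilon_T\ \le\ \mathrm{CR}(k,r)\ \le\ 1+17\max\{\varepsilon_T,\varepsilon_S\}.$$
If $\Delta$ is even, then also $\mathrm{CR}(k,r)\ge1+\varepsilon_S$. If $k=1$ or $r=0$, the upper bound improves to $1+\varepsilon_T+\varepsilon_S$.

Both lower bounds apply to randomized policies, and the bound $1+\varepsilon_T$ applies even to centralized ones. For odd $\Delta\ge3$, the spatial lower bound holds with $\Delta-1$ in place of $\Delta$.

**Theorem 3.**

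(a) If $r\ge\lceil\sqrt2\,\Lambda_T/\theta_S\rceil+2k-2$, then $\mathrm{CR}(k,r)=\coth^2\Lambda_T$.

(b) If $\Delta$ is even and $k\ge\max\{4,\ 1+\pi\Lambda_S/(2\theta_T)\}$, then $\mathrm{CR}(k,r)=\coth^2\Lambda_S$.

By part (a), finitely many rounds are exactly as good as centralized control in the worst case, however large the network is. The schedules for both theorems are in Appendix B, and the lower bounds are in Appendix C.

### 5.3 The Observation Model

DGC carries state from one step to the next, so information can eventually travel more than $r$ hops. Restarting it at each step removes this dependence.

**Theorem 4.** Let $\eta=4(k+1)(\varepsilon_T+\varepsilon_S)$. If $\eta(1+\ell_T/\mu)\le1$, then $\mathrm{CR}_{\rm obs}(k,r)\le1+\eta$.

The proof is in Appendix D. A policy may ignore predictions beyond the first horizon at which $\Lambda_T\ge\Lambda_S$. So for fixed $\mu,\ell_T,\ell_S$ and even $\Delta$, as $\bar\varepsilon=\max\{\varepsilon_T,\varepsilon_S\}\to0$,
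$$\bar\varepsilon\ \le\ \mathrm{CR}_{\rm obs}(k,r)-1\ \le\ O\big(\bar\varepsilon\log(1/\bar\varepsilon)\big).$$
The optimal decay factors in the model of [2] are therefore $\rho_T^2$ and $\rho_S^2$.

## 6 Case Study: Quadratic Switching Costs

We now consider the setting of [3]. Here $k=1$, $c_t^v(x,x')=\frac12\|x-x'\|^2$, and the graph may change at every step. The optimal centralized ratio is [3, 4]
$$C_*=\tfrac12\Big(1+\sqrt{1+4/\mu}\Big).$$

**Theorem 5.** If $r\ge\pi\sqrt{L/8}$, then some $(1,r)$-policy is $C_*$-competitive. Conversely, for even $\Delta$, every $C_*$-competitive $(1,r)$-policy has
$$2r+1\ \ge\ \operatorname{arcoth}\big(\sqrt{C_*}\big)\sqrt{L/(1+\mu)}.$$

The proof is in Appendix E. The spatial costs of [3] are $\frac\beta2\|A(x^u-x^v)\|^2$ with $\|A\|^2\le l$. They have $\ell_S=2\beta l$, so $\lceil\frac\pi2\sqrt{\beta l\Delta}\,\rceil$ rounds suffice. This number does not depend on $|\mathcal V|$, $T$ or $\mu$, and the guarantee has no multiplicative or additive loss.

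## 7 Related Work

**Smoothed online convex optimization.** The closest results are those of [2] and [3], described in Section 1. For one agent with quadratic switching costs, Goel et al. [4] found the ratio $C_*$, and Appendix E uses a squared-distance potential like theirs. Li, Qu and Li [5] showed that regret decays exponentially in the prediction horizon.

**Learning-augmented algorithms.** Reservation costs, adaptive splitting, locally computable robust sets and blending with an expert all appear in [1]. There the expert is observed. Here the expert ranges over all trajectories, and its share of each action is reduced to zero. The minimax exchange in Lemma 1 is in the spirit of Blackwell approachability [9].

**Local and accelerated optimization.** Factors of the form $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ are known from inverses of banded matrices [10] and from Peaceman–Rachford splitting [11, 12]. Auxiliary edge variables are standard and are used in [3]. Locality and message passing for offline convex programs are studied in [13, 14]. Our proposals resemble the running averages of accelerated methods [15, 16]. These works do not address competitive ratios under joint temporal and spatial information limits.

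## 8 Concluding Remarks

Reservation costs and cost splitting, applied against all experts at once, determine the optimal decay rates of networked online convex optimization. They also show that finite communication can remove the worst-case cost of decentralization entirely.

Several questions remain. We do not know the exact ratio between the two regimes of Theorem 3, the exact spatial rate for odd $\Delta$, or whether the logarithm in Section 5.3 is needed. We assume exact predictions, and we have not bounded the running time of the local convex subproblems.

## A Proofs of Results in Section 4

**Proof of Lemma 1.** Freeze the proposals of the sites with $a'_\alpha=a_\alpha$. It suffices to consider $y$ in the domain of $\Psi$. For such $y$, define the robust set
$$\mathcal X(y)=\{\xi':\Psi(y;a',\xi')\ge0\}.$$
In the remaining proposals, $\Psi$ is upper semicontinuous and strongly concave. So $\mathcal X(y)$ is compact.

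Define the affine map
$$\zeta(y)_\alpha=\frac{(1-a_\alpha)\xi_\alpha+(a_\alpha-a'_\alpha)y_\alpha}{1-a'_\alpha}.$$
The pair $(a',\zeta(y))$ has the same blends with $y$ as $(a,\xi)$. By convexity of $F_\alpha^\circ$, passing to this pair does not increase the bracket in $P_\alpha$. Hence $\zeta(y)\in\mathcal X(y)$.

Take experts $y^1,\dots,y^d$, and let $Z$ be the image of their convex hull under $\zeta$. For a probability vector $p$, put $\bar y=\sum_jp_jy^j$. Convexity in the expert gives
$$\sum_jp_j\Psi(y^j;a',\zeta(\bar y))\ge\Psi(\bar y;a',\zeta(\bar y))\ge0 .$$
The function $\sum_jp_j\Psi(y^j;a',\xi')$ is linear in $p$. It is finite, concave and upper semicontinuous in $\xi'$ on the compact convex set $Z$. By the minimax theorem [8], one $\xi'\in Z$ makes it nonnegative for all $p$. So every finite family of the compact sets $\mathcal X(y)$ has a common point, and therefore the whole family does. ∎

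**Proof of Lemma 2.** The function $\bar q_j(w)=\inf_zq_j(w,z)$ is convex and nowhere $+\infty$. It is finite at $y^{(j)}$ for $y\in\operatorname{dom}P$, so it is finite everywhere. Fenchel duality therefore holds with dual attainment [7, Corollary 31.2.1]. That is, there are vectors $p_j$ with
$$
\inf_y\Big[P(y)-\sum_j\langle p_j,y^{(j)}\rangle\Big]+\sum_j\gamma_j=\inf_y\Big[P(y)+\sum_j\bar q_j(y^{(j)})\Big]\ge0,
$$
where $\gamma_j=\inf_w[\bar q_j(w)+\langle p_j,w\rangle]$. Take $m_j(w)=\langle p_j,w\rangle-\gamma_j$. ∎

**Proof of Lemma 3.** Write $a,b,y,y'$ for $a_i,a_e,y_i,y_{e,i}$. The quadratic part of $Q_{i,e}$ is $\frac{\ell_e}2[C\|y-y'\|^2-\|ay-by'\|^2]$. Cauchy–Schwarz with weights $C-b^2$ and $b^2$ gives
$$
\|ay-by'\|^2=\|(a-b)y+b(y-y')\|^2\le C\Big[\frac{(a-b)^2}{C-b^2}\|y\|^2+\|y-y'\|^2\Big].
$$
This proves convexity. For the stated equality, substitute $a=\sqrt C\tanh(\Lambda-D_i)$ and $b=\sqrt C\tanh(\Lambda-D_e)$, and use $\tanh u-\tanh w=\sinh(u-w)/(\cosh u\cosh w)$. ∎

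## B Upper Bounds in Theorems 2 and 3

By Theorem 1 and the identity $\coth^2\Lambda=1+1/\sinh^2\Lambda$, it suffices to construct schedules. We call the two terms on the left of (S3) the *temporal load* and the *spatial load*. We often use $\sinh(cx)\le c\sinh x$ for $0\le c\le1$ and $x\ge0$.

### B.1 Combining Schedules

For $u,w>0$, define $u\oplus w$ by
$$\frac1{\sinh^2(u\oplus w)}=\frac1{\sinh^2u}+\frac1{\sinh^2w}.$$
Set $u\oplus w=0$ if $uw=0$. This operation is continuous and nondecreasing in each argument.

**Lemma 4.** If two nonnegative functions satisfy (S3), then so does their pointwise $\oplus$. Truncation from above also preserves (S3).

*Proof.* Truncation does not increase differences. For $\oplus$, we may assume that both functions are positive, by adding a constant and letting it tend to $0$.

Let $u,w$ be their values at $(h,\tau)$, and let $u',w'$ be their values at one of the three other points in (S3). Put $D=u\oplus w$ and $p=\sinh^2D/\sinh^2u$, so that $1-p=\sinh^2D/\sinh^2w$. Define $D'$ and $p'$ likewise. We have
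$$\coth^2D-\coth^2D'=(\coth^2u-\coth^2u')+(\coth^2w-\coth^2w').$$
Since $D\le u,w$ and $D'\le u',w'$, dividing by $\coth D+\coth D'$ gives
$$|\coth D-\coth D'|\le|\coth u-\coth u'|+|\coth w-\coth w'|.$$
Multiplying by $\sinh D\sinh D'$ gives
$$|\sinh(D-D')|\le\sqrt{pp'}\,|\sinh(u-u')|+\sqrt{(1-p)(1-p')}\,|\sinh(w-w')|.$$
By Cauchy–Schwarz,
$$\sinh^2(D-D')\le p\sinh^2(u-u')+(1-p)\sinh^2(w-w').$$
The weight $p$ is the same for all three points, so (S3) follows. ∎

### B.2 The Cases $r=0$ and $k=1$

For integers $p$, let $V(p)=0$ for $p\le0$, $V(p)=p\theta_T$ for $0\le p\le2k-2$, and $V(p)=\Lambda_T$ for $p\ge2k-1$. At step $t$, give position $z$ the index $p=2(t+k-z)-1$, and write $V_t(z)=V(p)$. Node sites have odd indices.

The temporal load of $V_t$ at a node is $0$, $2\ell_T\sinh^2\theta_T$ or $\ell_T\sinh^2\theta_1$. So $V_t$, viewed as constant in $h$, satisfies (S3). The function $h\theta_S$ does too. By Lemma 4, so does
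$$D_t(h,z)=V_t(z)\oplus h\theta_S. \tag{3}$$
It satisfies (S2) with $\Lambda=\Lambda_T\oplus\Lambda_S$, for which $\coth^2\Lambda=1+\varepsilon_T+\varepsilon_S$.

For all $k$ and $r$, formula (3) is a valid first step. If $r=0$, it is a complete schedule, since spatial depths stay at $0$ and $V_t$ is nondecreasing in $t$.

If $k=1$, use (3) for $z\ge t-\frac12$ and leave earlier sites unchanged. The only earlier constraint affected is that of node $t-1$, which has depth $\Lambda$. Its load can only fall as the site at $t-\frac12$ deepens.

### B.3 The Case $k\ge2$, $r\ge1$

Put $\nu=2k-1$. Define $\psi_T,\psi_S$ by
$$\sinh^2\psi_T=(1-\tfrac1k)\sinh^2\theta_T,\qquad \sinh^2\psi_S=\tfrac1k\sinh^2\theta_S,$$
and let $\psi=\min\{\psi_T/r,\psi_S\}$. With the clock $\sigma=2r(t-1)+h$, set
$$
W=\psi\max\{0,\ \sigma-1+r(\nu-2z)\},\qquad \Lambda=\nu r\psi\oplus\Lambda_S,\qquad D_t(h,z)=\min\{\Lambda,\ W\oplus\sigma\theta_S\}.
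$$
Conditions (S1) and (S2) follow by substitution. The total load of $W$ is at most $2\ell_T\sinh^2(r\psi)+L\sinh^2\psi\le\mu$. The function $\sigma\theta_S$ also satisfies (S3), so Lemma 4 applies. The ratio is $1+\varepsilon_S+1/\sinh^2(\nu r\psi)$.

To bound the last term, recall that $\sinh\nu x$ is a polynomial of degree $\nu$ in $s=\sinh x$. Its coefficients are nonnegative, and it begins with $\nu s+\frac16\nu(\nu^2-1)s^3$.

*Suppose $r\psi=\psi_T$.* Then
$$\sinh^2(\nu\psi_T)\ge(1-\tfrac1k)^{2k-1}\sinh^2(\nu\theta_T)\ge\tfrac18\sinh^2(\nu\theta_T).$$
Since $\sinh\theta_1=\sqrt2\sinh\theta_T$ and $\cosh\theta_1\le\sqrt2\cosh\theta_T$, the addition formula gives $\sinh\Lambda_T\le\sqrt2\sinh(\nu\theta_T)$. So the last term is at most $16\varepsilon_T$.

*Suppose $\psi=\psi_S$.* Put $s=\sinh\theta_S$. Since $\nu/\sqrt k\ge3/\sqrt2$, the first two terms of the polynomial give
$$\sinh(\nu\psi_S)\ge(3s+4s^3)/\sqrt8=\sinh(3\theta_S)/\sqrt8 .$$
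It follows that $\cosh(\nu\psi_S)\ge\cosh(3\theta_S)/\sqrt8$ as well. Moreover $\sqrt k\,\psi_S\ge\theta_S$, so $\nu\psi_S\ge2\theta_S$. The addition formula now gives
$$\sinh(\nu r\psi_S)\ge\sinh\big(\nu\psi_S+2(r-1)\theta_S\big)\ge\sinh\Lambda_S/\sqrt8 .$$
So the last term is at most $8\varepsilon_S$.

In both cases the ratio is at most $1+17\max\{\varepsilon_T,\varepsilon_S\}$.

### B.4 Theorem 3(a)

Let $\Lambda=\Lambda_T$, and use the indices of Section B.2. Each step moves all sites from a profile $U$ to the profile $V$. Here $U=0$ at the first step and $U(p)=V(p-2)$ afterwards.

Choose levels $0=w_0\le\dots\le w_r=\Lambda$ that include $\theta_T,2\theta_T,\dots,(2k-2)\theta_T$, and such that $u_j=\sqrt{1-w_j/\Lambda}$ satisfies $u_{j-1}-u_j\le\theta_S/(\sqrt2\Lambda)$. The hypothesis on $r$ makes this possible. At stage $2j+1$, give index $p$ the median of $U(p)$, $w_j$ and $V(p)$.

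Consider the temporal load at node $p$. If $w_j\ge V(p)$, its two depth differences are at most those of $V$. If $w_j\le U(p)$, they are at most those of $U$. In both cases the load is at most $\mu$.

Now suppose $1\le p\le2k-1$ and $U(p)\le w_j\le V(p)$. The node has depth $w_j$. Its neighbors have depths $\min\{w_j,V(p-1)\}$ and $\max\{w_j,U(p+1)\}$. Since $U(p+1)\le V(p-1)$, one of the two differences is zero. The other is at most $\theta_T$, except when $p=2k-1$ and $w_j\ge V(2k-2)$. In that case it equals $\theta_1-(\Lambda-w_j)\le(1-u_j^2)\theta_1$. So the temporal load is at most
$$\mu\max\{\tfrac12,\ 1-u_j^2\}\le\mu(1-u_j^2/2). \tag{4}$$

It remains to choose the spatial depths at stage $2j$. If the node does not move between stages $2j-1$ and $2j+1$, give its spatial sites the same depth as the node. Otherwise the node moves from $w_{j-1}$ to $w_j$, because $U(p)$ and $V(p)$ are levels, and (4) holds at both ends. The length of the move is
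$$\Lambda(u_{j-1}^2-u_j^2)\le\theta_S(u_{j-1}+u_j)/\sqrt2 .$$
Place the spatial depth at the point dividing this move in the ratio $u_{j-1}:u_j$. The two spatial loads are at most $\mu u_{j-1}^2/2$ and $\mu u_j^2/2$, so (S3) holds. Since $u_r=0$, the spatial sites finish at $V$, as the next step requires. Conditions (S1) and (S2) are clear.

### B.5 Theorem 3(b)

Let $\Lambda=\Lambda_S$ and $\omega=\pi/(2k-2)$. The hypothesis gives $\Lambda\omega\le\theta_T$ and $\omega\le\pi/6$. Let $u_t(z)=\cos(\omega(z-t-\frac12))$ on $[t+\frac12,\,t+k-\frac12]$, extended by $1$ to the left and by $0$ to the right.

For $t=1$, and for all $t$ if $r=0$, set $D_t(h,z)=h\theta_Su_t(z)$. Nodes outside this interval have zero temporal load and spatial load at most $\mu$. A node inside it has an angle $x=\omega(\tau-t-\frac12)\in[\frac\omega2,\frac\pi2-\frac\omega2]$, and
$$|\cos(x\pm\tfrac\omega2)-\cos x|\le\tfrac\omega2\sin(x+\tfrac\omega2)\le\omega\sin x .$$
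Its temporal load is therefore at most $\mu\sin^2x$, and its spatial load is at most $\mu\cos^2x$.

For $t\ge2$, $r\ge1$ and $h\ge1$, set
$$D_t(h,\cdot)=\Lambda\Big[u_{t-1}+\frac{h-1}{2r}(u_t-u_{t-1})\Big].$$
The constraint for $(h,h')=(1,0)$ is the final constraint of the previous step. In every other constraint, temporal differences are at most $\Lambda\omega/2\le\theta_T/2$, and the spatial difference is at most $\Lambda\omega/(2r)\le\pi\theta_S/4$. The total load is at most $\mu(\frac14+\frac{\pi^2}{16})<\mu$. Conditions (S1) and (S2) are again clear. ∎

## C Lower Bounds in Theorems 2 and 3

We use two observations. First, a policy with a finite ratio must pay zero almost surely when $\mathrm{OPT}=0$. Second, if $\hat u$ minimizes $\frac12\|Bu-b\|^2$ over a linear subspace, then the minimum equals $\frac12\langle b,b-B\hat u\rangle$.

Actions are scalar. In each instance, the first observation will *pin* some actions of the policy. We treat the free and the pinned minimization together, writing $g=\cosh$ for the free one and $g=\sinh$ for the pinned one.

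### C.1 Limited Communication

Arrange $4(2r+1)$ layers of $\Delta/2$ agents in a cycle, and join consecutive layers completely. Divide the cycle into four blocks of $2r+1$ layers, with alternating centers $z_v=\pm1$. Take $T=1$, $x_0=0$ and
$$f_1^v=\tfrac\mu2(x-z_v)^2,\qquad c_1^v=0,\qquad s_1^{uv}=\tfrac{\ell_S}4(x^u-x^v)^2 .$$
In $r$ rounds, an agent in the middle layer of a block cannot distinguish this instance from the one in which all centers equal its own. It must therefore play $z_v$.

Number the layers of a positive block by $j=-r,\dots,r$. We claim that the minimizer is
$$x_j=1-A\,g(2|j|\theta_S),\qquad A=\frac{2}{g(\Lambda_S-\theta_S)+g(\Lambda_S+\theta_S)},$$
with opposite signs in the negative blocks. The choice of $A$ makes the formula give $-x_r$ at $j=\pm(r+1)$, which is the true value there. Since $L\sinh^2\theta_S=\mu$, the stationarity condition
$$\mu(x_j-1)+\tfrac L4(2x_j-x_{j-1}-x_{j+1})=0$$
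holds at every unpinned layer. This proves the claim.

Apply the second observation to $u=x-z$. The vector $b$ is supported on the edges between blocks. So the minimum is a fixed multiple of the jump across those edges, which is
$$x_r-x_{r+1}=2\tanh\theta_S\,\frac{g'(\Lambda_S)}{g(\Lambda_S)}.$$
The pinned minimum is thus $\coth^2\Lambda_S=1+\varepsilon_S$ times the free minimum.

### C.2 Limited Predictions

Take one agent and $T=k+1$. Let $f_\tau=\frac\mu2x^2$, $c_1=0$ and $c_{k+1}=\frac{\ell_T}2(x_k-1)^2$. If $k\ge2$, let $c_\tau=\frac{\ell_T}4(x_\tau-x_{\tau-1})^2$ for $3\le\tau\le k$, and
$$
c_2=\tfrac{\ell_T}2\big(\sqrt\gamma\,x_2-\sqrt{1-\gamma}\,x_1\big)^2,\qquad \gamma=\frac{\sinh\theta_T\cosh\theta_1}{\sinh(\theta_T+\theta_1)}\in(0,1).
$$
At step $1$ the agent has not seen $c_{k+1}$, which could be zero. It must therefore play $x_1=0$.

For $k=1$, the pinned cost is $\ell_T/2$ and the free cost is $\ell_T\mu/(2\ell_T+2\mu)$. Their ratio is $1+\ell_T/\mu=\coth^2\theta_1$.

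For $k\ge2$, eliminate $x_1$. The terms $f_1+c_2$ become $\frac{\ell_T}2mx_2^2$, where $m=\gamma$ in the pinned case and $m=\gamma\sinh^2\theta_1/(\sinh^2\theta_1+1-\gamma)$ in the free case. By the addition formulas, both values equal $\sinh\theta_T\,g'(\theta_1)/g(\theta_1+\theta_T)$.

For $2\le\tau\le k$, put
$$\alpha_\tau=\theta_1+(2\tau-3)\theta_T,\qquad x_\tau=A\,g(\alpha_\tau),\qquad A=\frac1{g(\Lambda_T)\cosh\theta_T}.$$
The terms immediately before and after $f_\tau$ have derivatives in $x_\tau$ equal to $\ell_TA\sinh\theta_T\,g'(\alpha_\tau-\theta_T)$ and $-\ell_TA\sinh\theta_T\,g'(\alpha_\tau+\theta_T)$. These sum to $-2\ell_T\sinh^2\theta_T\,x_\tau=-\mu x_\tau$. So this point, with $x_{k+1}=0$, is the minimizer. By the second observation, its cost is
$$\tfrac{\ell_T}2(1-x_k)=\tfrac{\ell_T}2\tanh\theta_T\,\frac{g'(\Lambda_T)}{g(\Lambda_T)}.$$
The ratio is $\coth^2\Lambda_T=1+\varepsilon_T$. ∎

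## D Proof of Theorem 4

At each time $t$, restart DGC from the actions $x_{t-1}$ and run its first step with schedule (3). The action of agent $v$ depends only on the data of agents within $r$ hops and on spatial costs with an endpoint within $r-1$ hops. So it can be computed in the observation model.

Let $\varepsilon=\varepsilon_T+\varepsilon_S$. Let $\Phi_t(y)$ be the cost of times $t,\dots,t+k-1$ plus the temporal costs of time $t+k$. Add the inequalities (2) and the nonnegative surpluses of the sites $c^v_{t+k}$ and their remaining links. This shows that every continuation $y$ from $x_{t-1}$ has a blend $X$ with
$$X_t=x_t,\qquad X_\tau=y_\tau\ \ (\tau\ge t+k),\qquad \Phi_t(X)\le(1+\varepsilon)\Phi_t(y).$$

Set $x_\tau=0$ for $\tau>T$. Let $y^{(t)}$ be the best trajectory that agrees with $x$ before time $t$, and let $J_t$ be its cost. Then $J_t$ is nondecreasing, $J_1=\mathrm{OPT}$, and $J_t=\mathrm{cost}(x)$ for $t>T$. Applying the display to $y^{(t)}$ gives
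$$J_{t+1}-J_t\le\varepsilon\,\Phi_t(y^{(t)}).$$

Replacing the actions of $y^{(t)}$ at times $t,\dots,t+k-1$ by those of $x$ cannot lower its cost. Using (1) with $\lambda=1$, we obtain
$$
\Phi_t(y^{(t)})\le2\Phi_t(x)+\ell_T\|y^{(t)}_{t+k}-x_{t+k}\|^2\le2\Phi_t(x)+\frac{2\ell_T}\mu(J_{t+k+1}-J_t).
$$
The last step uses strong convexity, since $y^{(t+k+1)}$ is feasible for the problem that defines $y^{(t)}$.

Put $E=\mathrm{cost}(x)-\mathrm{OPT}$ and sum over $t\le T$. Each cost term and each increment of $J$ is counted at most $k+1$ times, so
$$E\le\frac\eta2\Big[\mathrm{OPT}+\Big(1+\frac{\ell_T}\mu\Big)E\Big]\le\frac\eta2\,\mathrm{OPT}+\frac E2 .$$
Hence $E\le\eta\,\mathrm{OPT}$. ∎

## E Proof of Theorem 5

**Upper bound.** Let $C=C_*$ and $K=C/(C-1)$. Since $\mu C(C-1)=1$, we have $K=\mu C+1\ge\mu+1$.

At each time $t$, run the stages of Algorithm 1 afresh, using only the node and spatial sites of time $t$. For agent $v$ with node site $i$, replace $\Pi^v$ by
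$$
\Pi^v=P_i+\tfrac12\|y_i-x_{t-1}^v\|^2-\tfrac12\|X_i-x_{t-1}^v\|^2-\tfrac K2\|y_i-X_i\|^2 .
$$
This is nonnegative when $a_i=1$, and it has the form that Lemma 1 requires. At fraction $a$, its curvature in $y_i$ is at least
$$\mu(C-a^2)+1-a^2-K(1-a)^2\ \ge\ 2Ka(1-a).$$
If the spatial sites have fraction $b$, then Lemma 3 requires a total reservation coefficient of at most $KL(a-b)^2$. So the induction in Theorem 1 goes through provided that
$$L(a-b)^2\le2a(1-a) \tag{5}$$
holds at every odd stage, for the value of $b$ before that stage and for the value set in the following round.

Let $\omega_j=(j+1)\pi/(r+1)$ and $\kappa=\tan\frac\pi{2r+2}$. Since $\cos x\ge1-2x/\pi$ on $[0,\pi/2]$, we have $\kappa\le\pi/(2r)\le\sqrt{2/L}$. For $j=0,\dots,r$, use the node fraction $a_j$ at stage $2j+1$ and the spatial fraction $b_j$ at stage $2j$, where
$$
a_j=\frac{1+\cos\omega_j}2,\qquad b_j=a_j+\frac\kappa2\sin\omega_j=a_{j-1}-\frac\kappa2\sin\omega_{j-1}.
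$$
The two expressions for $b_j$ agree by the sum-to-product formulas. Both sequences decrease, $b_0=1$, and $a_r=0$. For $b\in\{b_j,b_{j+1}\}$ we have $(a_j-b)^2=\kappa^2a_j(1-a_j)$, which gives (5).

Let $H_t$ be the sum of all node and spatial costs at time $t$. Add the inequalities (2) and minimize over the expert's spatial variables. For every $y_t$ this gives
$$
H_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2+\tfrac K2\|y_t-x_t\|^2\le CH_t(y_t)+\tfrac12\|y_t-x_{t-1}\|^2 .
$$
Since $1/C+1/K=1$, the last term is at most $\frac C2\|y_t-y_{t-1}\|^2+\frac K2\|y_{t-1}-x_{t-1}\|^2$. Summing over $t$ with $y_0=x_0$ gives $\mathrm{cost}(x)\le C_*\,\mathrm{cost}(y)$ for every trajectory $y$.

**Lower bound.** Use the instance of Section C.1 with quadratic switching costs and $x_0^v=z_v$. The switching cost then merges with the node cost, replacing $\mu$ by $\mu+1$. So $\coth^2((2r+1)\theta)\le C_*$, where $\sinh^2\theta=(\mu+1)/L$. The claim follows from $\theta\le\sinh\theta$. ∎
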